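\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Splitting the Bandwidth Bill: Tight Welfare Guarantees for Self-Financing Investment in a Two-sided Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Splitting the Bandwidth Bill}
\institute{}
\maketitle

\begin{abstract}
The net neutrality debate is largely about who should pay for content and for capacity. We study this question in a generalization of the market of Deng, Feng and Papadimitriou. The network is arbitrary, costs are convex, and consumers and content providers (CPs) are small agents whose concave utilities, costs and advertising rates are private. We propose a rule that uses no type distribution: consumers pay the market price of bandwidth, and each bill is split between the network and the CP whose content was downloaded. Under the original speed law, with no advertising and with utilities at least as concave as the square root, an even split with price-taking Internet service providers (ISPs) yields at least $3/4$ of the first-best welfare in every equilibrium. No self-financing policy guarantees more, even if it knows the distributions, and the hard instances are power laws with exponent $7/3$. More generally, we find the best guarantee of self-financing policies in closed form, for every polynomial bound on congestion and every curvature of utilities and capacity costs. It is attained by a split that depends on the ISP's audited costs. Advertising revenue counts in full in the bounds for general concave utilities, and at a discount in the sharper bounds for more curved ones. The zero-payment form of net neutrality has no positive guarantee.
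\end{abstract}

\section{Introduction}

The Internet rests on two investments. Somebody must build the links, and somebody must create the content that travels over them. Each is worthless without the other, they are made by different firms, and much of the benefit goes to a third party, the consumers. Both camps in the {\em net neutrality debate} appeal to this fact. One says that ISPs will build too little unless they may charge CPs. The other says that CPs will create too little if they are charged.

Deng, Feng and Papadimitriou \cite{DFP} gave a compact model of this two-sided market, which we call the DFP model. Types on both sides follow power laws, a consumer's downloads are proportional to the speed of the network, and speed is inversely proportional to traffic. They distinguish two meanings of neutrality: (a) all CPs get the same service, and (b) no money passes between the ISP and the CPs. They find that the socially optimal CP fee is in general not zero, and they compute it.

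That fee depends on the consumers' utility function, on the type distributions and on CP costs, none of which a regulator observes. Moreover, capacity is fixed, and the authors single out investment as their most important omission. The underlying question therefore remains. {\em If content and capacity must both be paid for out of the market's own revenue, how much of the optimal welfare can be secured, and by which policy?} We determine the exact worst-case answer.

\paragraph{The model.} We keep the structure of the DFP model and relax most of its functional forms.
\begin{itemize}
\item Consumers have arbitrary private concave utilities over many classes of content. CPs have private costs and advertising rates. No distribution is assumed.
\item The network is arbitrary, bandwidth can be divided into lanes, and capacity is built at a convex cost.
\end{itemize}
Our guarantees depend on three exponents only. The first, $d>0$, bounds how fast the bandwidth needed grows with the downloads; the DFP speed law has $d=1$. The second, $\kappa\in[0,1]$, measures how easily capacity expands: $\kappa=0$ is a fixed network, $\kappa=1/2$ allows quadratic costs, and $\kappa=1$ allows all convex costs. The third, $\theta\in(0,1]$, says that utilities are at least as concave as $N^\theta$; every concave utility qualifies for $\theta=1$.

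The model has limits. Consumers and CPs are small and take prices as given. ISPs either take prices as given or have their costs audited, so we do not treat a monopolist who is free to withhold capacity. Convex costs exclude economies of scale. Consumers can be billed for usage. Content is free, as in \cite{DFP}, and the only contract between a CP and a consumer is a rebate per download.

\paragraph{Our results.} Under the DFP speed law our rule is as follows. Every consumer chooses her speeds and pays the market price of the bandwidth they require. A share $\tau$ of each payment goes to the CP whose content it delivered. CPs keep their advertising revenue, and may pass some of it to consumers as rebates. In the {\em fixed split}, $\tau=1/2$ and the ISPs keep the other half. In the {\em audited split}, the ISP is reimbursed its costs and $\tau$ rises until the budget balances.

For general exponents put $\alpha=\theta/(1+d)$ and $\rho=\alpha(d+\kappa)$, and define
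\begin{equation}\label{eq:gamma}
\Gamma(d,\kappa,\theta)=
\begin{cases}
1 & \text{if } \rho\le\alpha,\\[2pt]
\dfrac{1-\alpha}{1-\rho}\left(\dfrac{\alpha}{\rho}\right)^{\rho/(1-\rho)} & \text{if } \alpha<\rho<1,\\[8pt]
0 & \text{if } \rho=1.
\end{cases}
\end{equation}
Suppose that $\theta=1$ or that there is no advertising. Then {\em every equilibrium of the audited split has at least a fraction $\Gamma$ of the first-best welfare} (Theorem~\ref{thm:audit}). The first best here chooses content, capacity and all lanes, with full information and no budget constraint. For $\kappa=1$ the fixed split gives the same guarantee, with ISP costs private as well (Theorem~\ref{thm:fixed}).

Conversely, {\em no self-financing policy guarantees more than $\Gamma$}, even if it randomizes, knows the distribution of consumers, and observes every cost (Theorem~\ref{thm:lower}). The hard instances have power-law distributed values. For $d=1$ their exponent is $(4-\theta)/(2-\theta)$, which lies in $(2,3]$, the range that motivated \cite{DFP}.

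When $\theta<1$ and there is advertising, the same guarantees hold against a first best that counts advertising revenue at weight $1/(1+d)$. A discount cannot be avoided in general (Theorem~\ref{thm:ads}).

As for neutrality, in the DFP model with unrestricted rebates our rule satisfies meaning (a): each consumer takes all CPs at one speed. Meaning (b), on the other hand, guarantees no positive fraction of the optimum. Table~\ref{tab:main} lists some values of $\Gamma$.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\caption{The best guarantee $\Gamma$ of a self-financing policy. In the rows with $\theta=1/2$, advertising is absent or is counted in the benchmark at weight $1/(1+d)$.}
\label{tab:main}
\begin{tabular}{l|l|c|c|c}
\hline
Congestion & Utilities & Fixed network & Quadratic cost & Any convex cost\\
 & & $\kappa=0$ & $\kappa=1/2$ & $\kappa=1$\\\hline
$d=1$ (DFP) & $\theta=1/2$ & $1$ & $\approx0.941$ & $3/4$\\
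 & $\theta=1$ & $1$ & $16/27$ & $0$\\\hline
$d=2$ & $\theta=1/2$ & $\approx0.884$ & $\approx0.742$ & $5/9$\\
 & $\theta=1$ & $1/2$ & $\approx0.041$ & $0$\\\hline
\end{tabular}
\end{table}

\subsection*{Related Work}

See \cite{GPV} for a survey of the economics of net neutrality, and \cite{LW} for the view of the zero price as a subsidy to content. Investment with and without neutrality is compared in parametric models in \cite{CK,MSW,BKV}. The division of bandwidth into lanes is studied in \cite{EH}, and optimal two-sided prices under congestion in \cite{WMX}. We know of no earlier tight, distribution-free welfare guarantee in this literature that covers both content entry and capacity investment. Two parts of our rule are borrowed. Link prices are as in Kelly \cite{Kelly}, and voluntary rebates are the sponsored data of \cite{Ma,JS}.

Technically, the closest work is by Bergemann, Heumann and Morris. For a seller with a known power cost, they show that a constant mark-up gives the best profit guarantee over all value distributions \cite{BHM1}. For a buyer with a known power utility, they show the same for paying a constant share of that utility, and they extend this to regulation \cite{BHM2}. The critical Pareto distribution in our lower bound is theirs, and a constant share in their linear-cost setting gives a surplus ratio of the same algebraic form as (\ref{eq:gamma}). In those papers the designer knows one side of the market and the good is private. Here both sides are unknown and multidimensional, content is a public good, and the shares must be financed by the consumers.

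The case $\Gamma=1$ is a prior-free implementation of classical ideas. The demand for a complementary private good reveals the value of a public good \cite{BH}. Rents on a scarce resource can pay for public goods, as in the Henry George theorem \cite{AS}. Under constant returns, everybody can be paid their marginal product \cite{Hos,MO}. Our main contribution concerns the case $\Gamma<1$, where the money does not suffice.

The deviation argument in Lemma~\ref{lem:dev} is in the style of smoothness proofs \cite{Rou}. Optimal Bayesian mechanisms for excludable public goods are studied in \cite{Nor}, and the loss from budget balance in bilateral trade is bounded in \cite{DMSW}. A tight bound for a profit-maximizing two-sided platform under monotone hazard rates appears in \cite{LMX}. The goods there are private, and the first best needs no subsidy.

\section{The Model}

\begin{itemize}
\item {\em Content providers.} There are finitely many classes $t$. Each is a continuum of CPs of arbitrary sizes, with total size $\bar m_t>0$. An active CP pays its own cost per unit of size, which lies in a bounded interval $[0,\bar a]$, and earns $\lambda_t\ge0$ per download from advertising. Let $A_t(m)$ be the cost of the cheapest $m\le\bar m_t$ units of size. Then $A_t$ is convex and $A_t(0)=0$. Two classes may look the same to consumers and differ only in $\lambda_t$.

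\item {\em Consumers.} There are finitely many types $i$, each a continuum of mass $f_i>0$. A consumer with download vector $N=(N_t)_t$ has utility $u_i(N)$ minus her payment. The function $u_i$ is continuous, concave and strictly increasing, with $u_i(0)=0$.

\item {\em Speed and bandwidth.} Every consumer has a lane to every active CP. For type $i$ to make $n$ downloads per unit of size from a CP of class $t$, the lane needs bandwidth $k_{it}(n)$ per unit of size, on each link of a fixed nonempty route. The function $k_{it}$ is increasing, strictly convex and differentiable, with $k_{it}(0)=0$ and $k_{it}(n)/n\to\infty$.

In the DFP model a consumer of type $x$ downloads $n=xs$ at speed $s$, and speed is bandwidth divided by traffic, in suitable units. Hence $k(n)=ns=n^2/x$. We call quadratic $k_{it}$ the {\em DFP speed law}.

\item {\em Capacity.} There are finitely many links $e$. Capacities $B=(B_e)_e\ge0$ cost $K(B)\in[0,\infty]$. The function $K$ is convex, lower semicontinuous and finite near $0$, with $K(0)=0$ and $K(B)\to\infty$ as $\|B\|\to\infty$. In a {\em fixed network}, $K$ takes only the values $0$ and $\infty$.

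\item {\em Welfare.} An allocation $(m,n,B)$ specifies the active sizes $m_t$, the downloads $N_{it}=m_tn_{it}$, and the capacities. On each link $e$, the sum of $f_im_tk_{it}(n_{it})$ over the routes through $e$ must be at most $B_e$. With advertising revenue $\Lambda=\sum_{i,t}f_i\lambda_tN_{it}$, the welfare is
$$W=\sum_if_iu_i(N_i)+\Lambda-\sum_tA_t(m_t)-K(B).$$
Let $\OPT(w)$ be its supremum when $\Lambda$ is replaced by $w\Lambda$. This is nondecreasing in $w$, and the first best is $\OPT=\OPT(1)$. By convexity, nothing is gained by randomizing, or by using unequal lanes within a pair $(i,t)$.

\item {\em The exponents.} We assume that the following hold.
\begin{itemize}
\item For all $i,t,n$ we have $nk_{it}'(n)\le(1+d)k_{it}(n)$. Integrating gives
\begin{equation}\label{eq:d}
k_{it}(\xi n)\le\xi^{1+d}k_{it}(n)\qquad(\xi\ge1).
\end{equation}
\item For all $B$,
\begin{equation}\label{eq:kappa}
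K(h^\kappa B)\le hK(B)\qquad(0<h\le1).
\end{equation}
Examples are $K(B)=\sum_ec_eB_e^{1/\kappa}$, any fixed network for $\kappa=0$, and any convex $K$ for $\kappa=1$.
\item For all $N,N'$ and every supergradient $\sigma$ of $u_i$ at $N$,
\begin{equation}\label{eq:theta}
u_i(N')\le u_i(N)+\frac1\theta\Big((\sigma\cdot N)^{1-\theta}(\sigma\cdot N')^{\theta}-\sigma\cdot N\Big).
\end{equation}
For $\theta=1$ this is the supergradient inequality. For the DFP utility $\phi(\sum_tN_t)$ it holds whenever $\phi(z^{1/\theta})$ is concave in $z$, by the tangent inequality for that function. In particular it holds for $\phi(N)=vN^\theta$.
\end{itemize}
By the weighted AM--GM inequality, $(\alpha/\rho)^\rho\big((1-\alpha)/(1-\rho)\big)^{1-\rho}\le1$, so $\Gamma\le1$.

\item {\em Self-financing policies.} A policy takes the consumers' reports of their utilities and chooses, possibly at random, the active CPs, the capacities, and each consumer's lanes and payment. It may be designed with full knowledge of the market, except for which consumer has which utility. It is {\em self-financing} if no consumer gains in expectation by misreporting or by staying out, and expected consumer payments plus advertising revenue cover the expected costs of content and capacity. By the revelation principle, this includes flat fees, CP fees, paid lanes and subsidies, provided that participation is voluntary and no outside money is used.
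\end{itemize}

We use finitely many consumer types in order to prove that equilibria exist. The welfare bounds only add up inequalities over types, so they also hold for continuous distributions, such as those of \cite{DFP}, when the integrals converge.

\section{Splitting the Bill}

The rule has a share $\tau\in(0,1]$ and a price $\mu_e\ge0$ for each link. Let $\mu_{it}$ be the sum of the prices on the route of $(i,t)$. The payments below are per unit of CP size.

\begin{enumerate}
\item A consumer chooses $n$ on each of her lanes and pays the {\em bill} $\mu_{it}k_{it}(n)$.
\item The CP at the other end receives the {\em royalty} $\tau\mu_{it}\big(nk_{it}'(n)-k_{it}(n)\big)$.
\item Each CP keeps its advertising revenue and chooses a {\em rebate} $\ell\in\mathcal L$, which it pays to consumers per download. The set $\mathcal L\subseteq[0,\infty)$ contains $0$ and all the rates $\lambda_t$. One may think of all multiples of a smallest coin, up to a cap.
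\item The capacities maximize $\tau\mu\cdot B-K(B)$.
\end{enumerate}

Under the DFP speed law the royalty is $\tau$ times the bill. If $k_{it}$ is proportional to $n^{1+d}$, it is $\tau d$ times the bill. For other laws the network must know the functions $k_{it}$. The rule has two versions.

\begin{itemize}
\item In the {\em fixed split}, $\tau=1/(1+d)$ and the owner of link $e$ receives $\tau\mu_e$ per unit sold. Step 4 is then what price-taking ISPs do by themselves, and the regulator need not know $K$.
\item In the {\em audited split}, the ISP must follow step 4 and is reimbursed $K(B)$. The share $\tau\in[1/(1+d),1]$ adjusts as in (E4) below.
\end{itemize}
Any money left over goes to the public purse. An {\em equilibrium} consists of a share, prices and choices that satisfy the following conditions.

\begin{description}
\item[(E1)] Consumers optimize. That is, $u_i$ has a supergradient $\sigma_i$ at the download vector $N_i$, and from a CP of class $t$ with rebate $\ell$, type $i$ takes the quantity $n_{it}(\ell)$ that attains
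$$v_{it}(\ell)=\max_{n\ge0}\big[(\sigma_{it}+\ell)n-\mu_{it}k_{it}(n)\big].$$
At the maximum $(\sigma_{it}+\ell)n=\mu_{it}nk'_{it}(n)$, so the royalty equals $\tau v_{it}(\ell)$.
\item[(E2)] CPs optimize. The income per unit of size at rebate $\ell$ is
$$r_t(\ell)=\sum_if_i\big[(\lambda_t-\ell)n_{it}(\ell)+\tau v_{it}(\ell)\big].$$
Active CPs attain $r_t=\sup_{\ell\in\mathcal L}r_t(\ell)$. CPs with unit cost below $r_t$ are active, and those with unit cost above $r_t$ are not. Hence $m_t$ maximizes $r_tm-A_t(m)$.
\item[(E3)] $B$ maximizes $\tau\mu\cdot B-K(B)$. No link is overloaded, and every link with a positive price is full.
\item[(E4)] In the audited split, the bills cover the royalties plus $K(B)$, with equality unless $\tau=1$.
\end{description}

\begin{proposition}\label{prop:exist}
If $\mathcal L$ is finite, both versions have an equilibrium.
\end{proposition}
The proof is in Appendix~\ref{app:exist}. Our two guarantees are as follows.

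\begin{theorem}\label{thm:fixed}
Let $\theta<1$. Every equilibrium of the fixed split runs no deficit and satisfies
$$W\ge\Gamma(d,1,\theta)\cdot\OPT\Big(\frac1{1+d}\Big).$$
In particular, for $d=1$, $\theta=1/2$ and no advertising, $W\ge\frac34\OPT$.
\end{theorem}

\begin{theorem}\label{thm:audit}
Every equilibrium of the audited split satisfies
$$W\ge\Gamma(d,\kappa,1)\cdot\OPT\qquad\text{and}\qquad W\ge\Gamma(d,\kappa,\theta)\cdot\OPT\Big(\frac1{1+d}\Big).$$
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:fixed} and \ref{thm:audit}}

Fix an outcome that satisfies (E1)--(E3). Let $R=\mu\cdot B$ be the total of the bills, $L$ the total of the rebates, and $\tau V$ the total of the royalties. Define
\begin{align*}
M&=\sum_if_i\,\sigma_i\cdot N_i, & S&=\sum_if_iu_i(N_i)-M/\theta,\\
P&=\sum_t\big(r_tm_t-A_t(m_t)\big), & J&=\tau R-K(B),\\
G&=M/\theta+L, & C&=\tau V+K(B).
\end{align*}
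We begin with the accounts of the equilibrium.

\begin{lemma}\label{lem:acc}
We have $S,P,J\ge0$, $\;0\le V\le dR$, $\;M+L=R+V$, and
\begin{equation}\label{eq:acc}
W=S+P+G-C,\qquad C=\tau(M+L)-J.
\end{equation}
\end{lemma}
\begin{proof}
Taking $N'=0$ in (\ref{eq:theta}) gives $S\ge0$. Comparing with $m=0$ and with $B=0$ gives $P,J\ge0$. On each lane, $(\sigma_{it}+\ell)n$ is the bill plus $v_{it}(\ell)$, and
$$0\le v_{it}(\ell)=\mu_{it}\big(nk_{it}'(n)-k_{it}(n)\big)\le d\,\mu_{it}k_{it}(n).$$
Summing over lanes gives $M+L=R+V$ and $0\le V\le dR$. The formula for $C$ follows.

The total income of the CPs is $\sum_tr_tm_t=\Lambda-L+\tau V$. Hence $\Lambda-\sum_tA_t(m_t)=P+L-\tau V$. Adding $S+M/\theta-K(B)$ gives the formula for $W$. \qed
\end{proof}

We do not need to know which rebates the CPs choose. It is enough that each of them {\em could} pass on its whole advertising revenue, and would then earn a share $\tau$ of the true surplus of its lanes. For an arbitrary allocation $(m',n',B')$, write $M'=\sum_if_i\,\sigma_i\cdot N_i'$, and let $\Lambda'$ be its advertising revenue.

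\begin{lemma}\label{lem:dev}
Every allocation satisfies $\tau(M'+\Lambda')\le r\cdot m'+K(B')+J$.
\end{lemma}
\begin{proof}
Since $\lambda_t\in\mathcal L$,
$$r_t\ge r_t(\lambda_t)=\tau\sum_if_iv_{it}(\lambda_t)\ge\tau\sum_if_i\big[(\sigma_{it}+\lambda_t)n_{it}'-\mu_{it}k_{it}(n'_{it})\big].$$
Multiply by $m'_t$ and sum over $t$. The loads are at most $B'$, so $r\cdot m'\ge\tau(M'+\Lambda')-\tau\mu\cdot B'$. By (E3), $\tau\mu\cdot B'\le K(B')+J$. \qed
\end{proof}

The next lemma turns an inequality of this form into a bound on the optimum.

\begin{lemma}\label{lem:opt}
Let $w>0$, and suppose that every allocation satisfies $w(M'+\Lambda')\le r\cdot m'+K(B')+Y$. If $\theta<1$, then
$$\OPT(w)\le S+P+Y+\Big(\frac1\theta-1\Big)M\,w^{-\theta/(1-\theta)}.$$
If $\theta=w=1$, then $\OPT\le S+P+Y$.
\end{lemma}
\begin{proof}
By (\ref{eq:theta}) and H\"older's inequality, $\sum_if_iu_i(N_i')\le S+M^{1-\theta}(M')^{\theta}/\theta$. By (E2), $\sum_tA_t(m'_t)\ge r\cdot m'-P$. Therefore
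$$\sum_if_iu_i(N_i')+w\Lambda'-\sum_tA_t(m_t')-K(B')\le S+P+Y+\Big[\frac{M^{1-\theta}(M')^{\theta}}{\theta}-wM'\Big].$$
If $\theta=w=1$, the bracket is zero. If $\theta<1$, it is largest at $M'=Mw^{-1/(1-\theta)}$, where it has the stated value. \qed
\end{proof}

\paragraph{Proof of Theorem \ref{thm:fixed}.} The rule pays out $\tau(V+R)\le\tau(1+d)R=R$, so there is no deficit. By (\ref{eq:acc}),
$$W=S+P+J+\Big(\frac1\theta-\tau\Big)M+(1-\tau)L.$$
By Lemma~\ref{lem:dev}, we may apply Lemma~\ref{lem:opt} with $w=\tau$ and $Y=J$:
$$\OPT(\tau)\le S+P+J+\Big(\frac1\theta-1\Big)M\tau^{-\theta/(1-\theta)}.$$
For $\kappa=1$ we have $\rho=\theta$ and $\alpha=\tau\theta$. So the ratio of the two coefficients of $M$ is
$$\frac{1-\tau\theta}{1-\theta}\,\tau^{\theta/(1-\theta)}=\Gamma(d,1,\theta).$$
The claim follows because $S,P,J,L\ge0$ and $\Gamma\le1$. \qed

\medskip
For the audited split we also use the curvature of $K$. We shrink the competing allocation, giving it less content and less capacity but faster lanes, and apply Lemma~\ref{lem:dev} to the smaller copy.

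\begin{lemma}\label{lem:scale}
If $\rho<1$, there is a $w\ge\tau$, equal to $1$ when $\theta=1$, such that
$$\OPT(w)\le S+P+\tau^{-1/(1-\rho)}(\tau G-C).$$
\end{lemma}
\begin{proof}
Put $h=\tau^{1/(1-\rho)}\le1$ and $\xi=h^{-(1-\kappa)/(1+d)}\ge1$. Given an allocation $(m',n',B')$, consider $(hm',\xi n',h^\kappa B')$. By (\ref{eq:d}), its loads are at most $h\xi^{1+d}=h^\kappa$ times the old ones, so it is an allocation. Its downloads are $h\xi N'$. Lemma~\ref{lem:dev} and (\ref{eq:kappa}) give
$$\tau h\xi(M'+\Lambda')\le h\,r\cdot m'+hK(B')+J.$$
Thus Lemma~\ref{lem:opt} applies with $w=\tau\xi\ge\tau$ and $Y=J/h$.

Since $(1-\kappa)/(1+d)=1-\rho/\theta$ and $\tau=h^{1-\rho}$, we have $w=h^{\rho(1-\theta)/\theta}$. So $w=1$ if $\theta=1$, and $w^{-\theta/(1-\theta)}=h^{-\rho}=\tau/h$ if $\theta<1$. In both cases,
$$\OPT(w)\le S+P+\frac1h\Big(J+\tau\Big(\frac1\theta-1\Big)M\Big).$$
By (\ref{eq:acc}), the expression that multiplies $1/h$ equals $\tau G-C$. \qed
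\end{proof}

\paragraph{Proof of Theorem \ref{thm:audit}.} By (E4) and Lemma~\ref{lem:acc}, $C\le R\le M+L\le G$. So $W\ge0$, which settles the case $\rho=1$. Let $\rho<1$ and take $w$ from Lemma~\ref{lem:scale}. We show that $W\ge\Gamma\cdot\OPT(w)$.

If $\tau=1$, Lemma~\ref{lem:scale} and (\ref{eq:acc}) give $\OPT(w)\le W$. If $\tau<1$, the budget is exhausted, so
$$C=R\ge\frac{M+L}{1+d}\ge\alpha G.$$
The identity $(\tau-\alpha)(G-C)-(1-\alpha)(\tau G-C)=(1-\tau)(C-\alpha G)$ now gives
$$\OPT(w)\le S+P+F(\tau)\,(G-C),\qquad F(\tau)=\tau^{-1/(1-\rho)}\,\frac{\tau-\alpha}{1-\alpha}.$$
The derivative of $F$ has the sign of $\alpha-\rho\tau$. So the maximum of $F$ on $(0,1]$ is $F(1)=1$ if $\rho\le\alpha$, and otherwise it is
$$F(\alpha/\rho)=\frac{1-\rho}{1-\alpha}\Big(\frac\alpha\rho\Big)^{-\rho/(1-\rho)}.$$
In both cases the maximum is $1/\Gamma$. Since $S$, $P$ and $G-C$ are nonnegative, $\OPT(w)\le W/\Gamma$.

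The second inequality of the theorem follows from $w\ge\tau\ge1/(1+d)$. Every market satisfies (\ref{eq:theta}) with $\theta=1$, and then $w=1$. This gives the first. \qed

\medskip
For the fixed pipe of \cite{DFP} we obtain the following, with advertising counted in full.

\begin{corollary}\label{cor:dfp}
Consider a fixed network with the DFP speed law, arbitrary concave utilities and arbitrary advertising rates. Every equilibrium of the audited split is socially optimal, and every equilibrium of the fixed split has $W\ge\frac34\OPT$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:audit}, as $\Gamma(1,0,1)=1$. For the second, take $\theta=1$, so that $\tau=\rho=1/2$. Then $V=R$, $G=2R$ and $C=R/2$. Hence $W=S+P+3R/2$, while Lemma~\ref{lem:scale} gives $\OPT\le S+P+2R$. \qed
\end{proof}

\section{The Limits of Self-Financing}

The constants in (\ref{eq:gamma}) have a simple meaning. In the market below, the first best spends a fraction $\rho$ of the consumers' total utility on content and capacity. With power-law distributed values, no policy can collect much more than a fraction $\alpha$ of that utility. When $\alpha<\rho$, investment must fall.

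\begin{theorem}\label{thm:lower}
For all $d>0$, $\kappa\in[0,1]$, $\theta\in(0,1]$ and $\varepsilon>0$, there is a market with these exponents and $\OPT>0$ in which every self-financing policy has expected welfare at most $(\Gamma(d,\kappa,\theta)+\varepsilon)\OPT$. It has one link, one class of CPs with equal unit costs, and no advertising. Utilities are $vN^\theta$, where $v$ follows a discretized and truncated power law with density exponent $1+1/(1-\alpha)$.
\end{theorem}

\begin{proof}
Let $k(n)=n^{1+d}$ for everybody, and let $A(m)=m$. Let $K(B)=B^{1/\kappa}$ if $\kappa>0$, and fix the capacity at $1$ if $\kappa=0$. Put $p=1/(1-\alpha)$. For $q>1$ and an integer $H$, the values are $v_j=q^j$ for $0\le j\le H$, with $\Pr[v\ge v_j]=q^{-pj}$. Let $f_j$ be the mass of $v_j$, and write $\|y\|=(\sum_jf_jy_j^p)^{1/p}$ for a nonnegative vector $y$.

{\em Revenue.} We follow Myerson \cite{Mye}. Fix a self-financing policy. Let $X_j$ be the expectation of $N^\theta$ for a consumer of value $v_j$, and let $U_j$ be her expected net utility. Participation gives $U_0\ge0$, and truthfulness gives $U_{j+1}\ge U_j+(v_{j+1}-v_j)X_j$. So the expected revenue $\sum_jf_j(v_jX_j-U_j)$ is at most $\sum_jf_j\psi_jX_j$, where $\psi_H=v_H$ and, for $j<H$,
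$$\psi_j=v_j-(v_{j+1}-v_j)\frac{\Pr[v>v_j]}{f_j}=\alpha_qv_j,\qquad\alpha_q=1-\frac{q-1}{q^p-1}\in(0,1).$$
We have $f_jv_j^p=1-q^{-p}$ for $j<H$, and $f_Hv_H^p=1$. Hence
$$\alpha':=\frac{\|\psi\|}{\|v\|}=\left(\frac{\alpha_q^p\,H(1-q^{-p})+1}{H(1-q^{-p})+1}\right)^{1/p}.$$
As $q\to1$, $\alpha_q$ tends to $1-1/p=\alpha$. Choosing $q$ near $1$ and then $H$ large, we can make $\alpha'$ as close to $\alpha$ as we wish.

{\em Technology.} Consider any realized outcome, with content $m$, capacity $B$ and cost $Z=m+K(B)$. Write $\langle\cdot\rangle$ for the average over consumers. If $m=0$ there are no downloads. Otherwise a consumer with $N$ downloads uses bandwidth at least $N^{1+d}/m^d$, by convexity. In both cases $\langle N^{1+d}\rangle\le m^dB$.

Let $c_0$ be the maximum of $(m^dB)^\alpha$ subject to $m+K(B)\le1$. If $Z>0$, the pair $(m/Z,B/Z^\kappa)$ has cost $1$. Therefore $(m^dB)^\alpha\le c_0Z^\rho$, and every cost $Z$ can be divided so that equality holds. Since $\theta/\alpha=1+d$ and $1/p+\alpha=1$, H\"older's inequality gives
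\begin{equation}\label{eq:holder}
\langle vN^\theta\rangle\le gZ^\rho,\qquad\langle\psi N^\theta\rangle\le\alpha'gZ^\rho,\qquad\text{where }g=c_0\|v\|.
\end{equation}
The first inequality is tight when $Z$ is divided optimally, all capacity is used, and $N^{1+d}$ is proportional to $v^p$.

Let $\bar Z$ be the policy's expected cost. By (\ref{eq:holder}), Jensen's inequality and the budget constraint,
\begin{equation}\label{eq:budget}
\bar Z\le\alpha'g\bar Z^\rho,\qquad\mathbb E[W]\le g\bar Z^\rho-\bar Z.
\end{equation}

{\em The case $\rho<1$.} The function $gZ^\rho-Z$ increases up to its maximum at $Z^*=(\rho g)^{1/(1-\rho)}$. Take $\bar m\ge Z^*$, so that $\OPT=(1/\rho-1)Z^*>0$. If $\rho\le\alpha$, then $\Gamma=1$ and there is nothing more to prove. Otherwise we may assume that $\alpha'<\rho$. By (\ref{eq:budget}), $\bar Z\le(\alpha'g)^{1/(1-\rho)}<Z^*$, and so
$$\frac{\mathbb E[W]}{\OPT}\le\frac{(1/\alpha'-1)(\alpha'g)^{1/(1-\rho)}}{(1/\rho-1)(\rho g)^{1/(1-\rho)}}=\frac{1-\alpha'}{1-\rho}\Big(\frac{\alpha'}{\rho}\Big)^{\rho/(1-\rho)}.$$
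This tends to $\Gamma$ as $\alpha'\to\alpha$.

{\em The case $\rho=1$.} Take $\bar m=1$. Multiply all values by a constant so that $\alpha'g<1<g$; this does not change $\alpha'$. Then $\OPT\ge g-1>0$, while (\ref{eq:budget}) forces $\bar Z=0$ and $\mathbb E[W]\le0$. \qed
\end{proof}

These markets have no advertising, so $\OPT(w)=\OPT$ for every $w$. Hence all the constants in Theorems~\ref{thm:fixed} and~\ref{thm:audit} are the best possible. The next theorem, proved in Appendix~\ref{app:ads}, shows that the discount on advertising cannot simply be dropped.

\begin{theorem}\label{thm:ads}
For $d=\kappa=1$, $\theta=1/2$ and every $\varepsilon>0$, there is a market with advertising and $\OPT>0$ in which every self-financing policy has expected welfare at most $\varepsilon\,\OPT$.
\end{theorem}

\subsection{Comparison with Net Neutrality}

Return to the DFP model: one link, one class of CPs with advertising rate $\lambda$, and $k_i(n)=n^2/x_i$. Allow all rebates $\ell\ge0$, and consider any equilibrium. Type $i$ chooses the speed $(\sigma_i+\ell)/(2\mu)$, so
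$$r(\ell)=\frac1{4\mu}\sum_if_ix_i\big[2(\lambda-\ell)(\sigma_i+\ell)+\tau(\sigma_i+\ell)^2\big].$$
This is strictly concave in $\ell$. If $\bar\sigma$ is the average of the $\sigma_i$ with weights $f_ix_i$, the unique best rebate is
$$\ell=\max\Big\{0,\ \frac{\lambda-(1-\tau)\bar\sigma}{2-\tau}\Big\}.$$
We draw three conclusions.

\begin{itemize}
\item {\em There is no differentiation among CPs.} All of them choose the same rebate, so each consumer takes all of them at one speed. Speeds differ only across consumers.

\item {\em Money flows in either direction.} At $\tau=1$ we have $\ell=\lambda$, and a CP's rebate minus its royalty is $(\lambda-\sigma_i)/2$ per download. For comparison, the interior optimal fee in \cite[Theorem 3]{DFP} can be written as $a(\lambda-\bar\sigma)/(\lambda+\bar\sigma)$, where $a$ is the unit cost. There the regulator must compute $\bar\sigma$. Here the consumers reveal their marginal utilities by the speeds they buy.

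\item {\em The zero-payment rule has no guarantee.} In the markets of Theorem~\ref{thm:lower}, no CP enters unless it is paid. So any regime that forbids payments to CPs has welfare at most $0$ there, whether or not it lets the ISP charge them.

Advertising does not remove the problem. Take a single lane of unit capacity, $\sum_if_ix_i=1$, utility $\sigma N$, and an ample supply of CPs with unit cost $a>0$. Content $m$ produces traffic $\sqrt m$ and welfare $(\sigma+\lambda)\sqrt m-am$, so $\OPT=(\sigma+\lambda)^2/(4a)$. With no payments, CPs enter until $\lambda/\sqrt m=a$. (Unlike the comparison in \cite{DFP}, we let CPs that would lose money stay out.) The welfare is $\sigma\lambda/a$, a fraction $4\sigma\lambda/(\sigma+\lambda)^2$ of the optimum. This vanishes when $\lambda/\sigma$ tends to $0$ or to $\infty$, whereas Corollary~\ref{cor:dfp} applies throughout.
\end{itemize}

\section{Conclusion and Further Work}

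We have determined how much welfare a congested two-sided market can secure in the worst case when it must pay for its own content and capacity, with small agents, concave utilities and convex costs.
\begin{itemize}
\item The best guarantee is $\Gamma(d,\kappa,\theta)$, with advertising discounted when $\theta<1$. It is attained by billing consumers for bandwidth and sharing the bills with CPs. Knowing the type distributions does not improve it.
\end{itemize}
Several questions remain.
\begin{enumerate}
\item What is the best guarantee when a single ISP has private costs and anticipates the effect of its capacity on prices?
\item For $\kappa=1$ and $\theta<1$, what is the best guarantee against $\OPT(w)$ when $1/(1+d)<w<1$?
\item Under a heavy-tailed size distribution, the largest CPs of a finite market are not negligible. How fast do its equilibria approach our bounds?
\item A CP and a consumer could gain by agreeing to inflate the bill and share the royalty. What can be guaranteed when all such contracts are allowed?
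\item Does (\ref{eq:gamma}) extend to moderate economies of scale, that is, to $\kappa>1$ with $\rho<1$?
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Call a pair $j=(t,\ell)$ an {\em offer}, and let $\tau_0=1/(1+d)$. Fix $\tau\in[\tau_0,1]$ and a real vector $y=(y_j)$ with $y_{(t,\lambda_t)}=0$ for all $t$. The number $y_j$ is a guess of the advertising income, net of rebates, per unit of size at offer $j$. We solve a concave program for each guess, and then find a guess that is correct.

The variables are nonnegative. They are the sizes $m_j$, with $m_t=\sum_\ell m_{(t,\ell)}\le\bar m_t$, the downloads $X_{ij}$, the consumptions $N_{it}$, the capacities $B$, and a cost $c\ge K(B)$. Maximize
$$\tau\sum_if_i\Big(u_i(N_i)+\sum_{j=(t,\ell)}\ell X_{ij}\Big)+y\cdot m-\sum_tA_t(m_t)-c$$
subject to
$$N_{it}\le\sum_\ell X_{i,(t,\ell)},\qquad\sum_{i,\,j=(t,\ell)\,:\ e\text{ on route }(i,t)}f_im_jk_{it}(X_{ij}/m_j)\le B_e.$$
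At $m_j=0$, the term $m_jk_{it}(X_{ij}/m_j)$ is $0$ if $X_{ij}=0$ and $\infty$ otherwise. It is a closed convex function of $(m_j,X_{ij})$.

\paragraph{Solutions are uniformly bounded.} Consider a feasible point that is at least as good as the point with the same $m$ and all other variables zero. By concavity of the $u_i$, its cost $c$ is at most a constant times $1+\|X\|$. On the other hand, $K$ is convex and coercive, so it grows at least linearly in $\|B\|$. Also $\|B\|\ge f_i\bar m_tk_{it}(X_{ij}/\bar m_t)$, which is superlinear in $X_{ij}$. So $X$, $N$, $B$ and $c$ are bounded independently of $y$ and $\tau$. In particular, an optimum exists.

\paragraph{Saddle points.} All the displayed constraints are strict at $N=0$ and $B=(\delta,\dots,\delta)$, with $\delta$ small, $m$ positive, and $X$ positive and small enough. By Slater's theorem, multipliers exist. Write them as $\tau f_i\sigma_{it}$ and $\tau\mu_e$. Let $\mathcal S(y,\tau)$ be the set of saddle points $(m,X,N,B,c,\sigma,\mu)$. It is nonempty and convex. It has a closed graph, because the feasible set is closed and the objective is continuous.

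The Lagrangian separates, so every saddle point has the following properties.
\begin{itemize}
\item $\sigma_i$ is a supergradient of $u_i$ at $N_i$. It is positive, so $N_{it}=\sum_\ell X_{i,(t,\ell)}$.
\item Condition (E3) holds, and $c=K(B)$.
\item Every $\mu_{it}$ is positive, since otherwise the Lagrangian would be unbounded. Moreover $X_{ij}=m_jn_{it}(\ell)$.
\item Condition (E2) holds with $r_t(\ell)$ replaced by $y_j+\tau\sum_if_iv_{it}(\ell)$.
\end{itemize}

\paragraph{Multipliers are uniformly bounded.} Evaluate the Lagrangian at the optimal $m$, with $X=N=0$, $B=(\delta,\dots,\delta)$ and $c=K(B)$. The result is at most the optimal value. Hence $\tau\delta\sum_e\mu_e$ is bounded. Since $N_i$ is bounded and $u_i$ is continuous and strictly increasing, the numbers $\sigma_{it}\ge u_i(N_i+\mathbf 1_t)-u_i(N_i)$ are bounded away from $0$. Here $\mathbf 1_t$ is the unit vector of class $t$.

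We claim that $\sigma_{it}$ is also bounded above, and that $\mu_{it}$ is bounded away from $0$. If $m_t=\bar m_t$, some offer has $m_j\ge\bar m_t/|\mathcal L|$. Then $n_{it}(\ell)$ is at most a constant $\bar n>0$, so $\sigma_{it}\le\mu_{it}k_{it}'(\bar n)$, which gives both bounds. If $m_t<\bar m_t$, the income at the offer $(t,\lambda_t)$ is at most $\bar a$. So
$$\tau_0f_i\big(\sigma_{it}n-\mu_{it}k_{it}(n)\big)\le\bar a\qquad\text{for all }n\ge0.$$
Taking $n=1$ gives the first bound, and taking a large constant $n$ gives the second.

\paragraph{The fixed point.} All saddle points therefore lie in one compact convex set $\Omega$, on which the $\mu_{it}$ are bounded away from $0$. On $\Omega$, the functions $n_{it}(\ell)$ and $v_{it}(\ell)$ of $(\sigma,\mu)$ are continuous. So are
$$\hat y_j=(\lambda_t-\ell)\sum_if_in_{it}(\ell)\qquad\text{and}\qquad\Delta=\mu\cdot B-\tau\sum_{i,j}f_im_jv_{it}(\ell)-c.$$
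Let $\mathcal Y$ be the convex hull of the range of $\hat y$. It is compact, and its coordinates $(t,\lambda_t)$ vanish. By Kakutani's theorem, the correspondence
$$(\omega,y,\tau)\ \mapsto\ \mathcal S(y,\tau)\times\{\hat y(\omega)\}\times\arg\max_{\tau'\in[\tau_0,1]}\tau'\Delta(\omega,\tau)$$
on $\Omega\times\mathcal Y\times[\tau_0,1]$ has a fixed point. There $y=\hat y$, so (E1)--(E3) hold and $\Delta=R-C$.

If $\Delta>0$, then $\tau=1$. If $\Delta<0$, then $\tau=\tau_0$. But Lemma~\ref{lem:acc} then gives $C\le\tau_0(V+R)\le R$, a contradiction. So (E4) holds. For the fixed split, replace the last factor of the correspondence by $\{\tau_0\}$. \qed

\section{Proof of Theorem \ref{thm:ads}}\label{app:ads}

Let $z\ge2$. Take one link and one class, with $k(n)=n^2$, $K(B)=B$, $\lambda=2z$, $\bar m=1$ and $A(m)=(z^2+z)m$. There are two consumer types, each of mass $1/2$, with $u_1(N)=\sqrt N$ and $u_0(N)=\sqrt{N/z}$.

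In a realized outcome, let $n$ be a consumer's downloads per unit of size, and let $D=A(m)+B-\Lambda$ be the cost not covered by advertising. Since $B\ge m\langle n^2\rangle$,
\begin{equation}\label{eq:D}
D\ge mz+m\big\langle(n-z)^2\big\rangle.
\end{equation}
Taking $n=z$ for everybody, $B=mz^2$ and $mz=1/16$ gives $D=1/16$. Hence $\OPT\ge\frac12\cdot\frac14-\frac1{16}=\frac1{16}$.

Fix a self-financing policy. Let $\bar D=\mathbb E[D]$, and let $X_i$ be the expectation of $\sqrt N$ for type $i$. We have $|\sqrt{mn}-\sqrt{mz}|\le\sqrt{m/z}\,|n-z|$. By (\ref{eq:D}) and the Cauchy--Schwarz inequality,
$$\mathbb E\sqrt{mz}\le\sqrt{\bar D},\qquad\big|X_i-\mathbb E\sqrt{mz}\big|\le\sqrt{2\bar D/z}.$$
So $X_i\le2\sqrt{\bar D}$ and $X_1-X_0\le2\sqrt{2\bar D/z}$.

By participation, type $0$ pays at most $X_0/\sqrt z$. By truthfulness, type $1$ pays at most $X_1-X_0$ more than type $0$. The budget constraint therefore gives
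$$\bar D\le\frac{X_0}{\sqrt z}+\frac{X_1-X_0}2\le(2+\sqrt2)\sqrt{\bar D/z},$$
and so $\bar D\le16/z$. The expected welfare is at most $\max_iX_i\le8/\sqrt z\le(128/\sqrt z)\,\OPT$. Taking $z$ large completes the proof. \qed

\end{document}
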